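# Extremal dependence between past and future: when is a max-stable sequence strongly mixing?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference for a series of maxima rests on distant observations being almost independent. We ask what the extremal coefficient of dependence of Ferreira and Ferreira says about this when its two blocks are the past and the future of a stationary max-stable sequence. Let $\epsilon(n)$ be that coefficient across a gap of length $n$, and let $\lambda(n)$ be the ordinary tail dependence coefficient at lag $n$. We prove that $\sum\epsilon(n)/n<\infty$ is sufficient for absolute regularity and that $\sum\lambda(n)/n<\infty$ is necessary for strong mixing. For mixed moving maxima with unimodal shapes the two conditions coincide, and we find the exact order of both mixing coefficients. We also characterize absolute regularity for all multivariate maxima of moving maxima processes.

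**Keywords:** max-stable processes, extremal coefficients, tail dependence, strong mixing, absolute regularity

## 1 Introduction

Monthly maxima of market losses are commonly described by max-stable laws, and limit theorems for statistics of such series commonly assume strong mixing or absolute regularity (see Bradley [2], 2005, for these notions). Both assumptions concern all events of the past and of the future. What is modelled and estimated in practice is a tail dependence coefficient. It is therefore useful to know what such coefficients reveal about mixing.

Ferreira and Ferreira ([8], 2012) measured the dependence between two sub-vectors of a max-stable vector by the *extremal coefficient of dependence*

$$\epsilon_{(I_1,I_2)}=\epsilon_{I_1}+\epsilon_{I_2}-\epsilon_{I_1\cup I_2},\tag{1}$$

where $\epsilon_I$ is the extremal coefficient of the components indexed by $I$. It records the occurrence of at least one extreme value in each block. It vanishes exactly when the blocks are independent (Ferreira [7], 2011), and it has since been used to cluster variables (Boulin *et al.* [1], 2023). In [8] the blocks are groups of markets. Here we take $I_1=(-\infty,0]$ and $I_2=[n,\infty)$ in a stationary sequence, call the result $\epsilon(n)$, and ask whether it works as a mixing coefficient.

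Let $\lambda(n)=\epsilon_{(\{0\},\{n\})}\le\epsilon(n)$ be the usual tail dependence coefficient. Mixing in the weak sense of ergodic theory is equivalent to $\lambda(n)\to0$ (Stoev [17], 2008; Kabluchko and Schlather [11], 2010). For the stronger notions, the closest work is Dombry and Eyi-Minko ([6], 2012). They bound the absolute regularity coefficient from above, both by sums of pairwise coefficients and by (1) multiplied by a factor that grows with the blocks. Their pairwise bound gives the sufficient condition $\sum n\lambda(n)<\infty$. We know of no earlier necessary condition beyond $\lambda(n)\to0$.

We show that every stationary max-stable sequence satisfies

$$\sum_n\frac{\epsilon(n)}n<\infty\ \Longrightarrow\ \text{absolute regularity}\ \Longrightarrow\ \text{strong mixing}\ \Longrightarrow\ \sum_n\frac{\lambda(n)}n<\infty.\tag{2}$$

The first implication is a short deduction from an inequality in [6]. The last one is our main result. It may be unexpected, since strong mixing with no prescribed rate forces a rate on the tail dependence. The mechanism lies in the *low* values of the sequence. A window of length $N$ contains values of order $1/\log N$, so a long and faint shock can be seen in it.

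For mixed moving maxima with unimodal shapes we have $\epsilon(n)=\lambda(n)$. The four statements in (2) are then equivalent, so neither series condition can be improved. For the processes of Smith and Weissman ([16], 1996), which give the first example in [8], we obtain an explicit necessary and sufficient condition for absolute regularity.

The plan is as follows. Section 2 treats two arbitrary blocks. Section 3 proves (2). Section 4 gives the exact criteria and rates for moving maxima, and shows by examples that no implication in (2) can be reversed in general.

## 2 Extremal dependence between two blocks

Let $T$ be countable and let $X=(X_t)_{t\in T}$ be max-stable with unit Fréchet margins. Thus $X$ has the law of $\bigvee_i w_iX^{(i)}$ whenever the $X^{(i)}$ are independent copies of $X$ and the weights $w_i\ge0$ sum to one.

By de Haan ([9], 1984), $X$ is the pointwise maximum of the points $\phi$ of a Poisson process on $[0,\infty)^T\setminus\{0\}$. Its intensity $\nu$ is the image of $z^{-2}dz\,\mu(df)$ under $(z,f)\mapsto zf$, where the spectral measure $\mu$ satisfies $\int f(t)\,d\mu=1$ for every $t$. The measure $\nu$ is $\sigma$-finite and has no atoms. If $h\ge0$ is measurable and homogeneous of order one, then

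$$\nu(h>u)=\nu(h\ge u)=u^{-1}\int h\,d\mu,\qquad u>0.\tag{3}$$

**Definition 2.1** For disjoint $I_1,I_2\subset T$, put

$$\epsilon_{(I_1,I_2)}=\int\Big(\sup_{I_1}f\Big)\wedge\Big(\sup_{I_2}f\Big)\,d\mu .$$

The coefficient $\alpha(I_1,I_2)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_{I_1})$ and $B\in\sigma(X_{I_2})$. The coefficient $\beta(I_1,I_2)\ge\alpha(I_1,I_2)$ is the total variation distance between the law of $(X_{I_1},X_{I_2})$ and the product of its two margins.

For finite blocks $\epsilon_{(I_1,I_2)}$ is the quantity (1). For infinite blocks it is the increasing limit of (1), and may be infinite.

The variables $Y_t=1/X_t$ are standard exponential. For $f\ge0$, $I\subset T$ and finite non-empty $A\subset T$, write

$$R_A=\max_{t\in A}Y_t,\qquad m_I(f)=E\sup_{t\in I}f(t)Y_t,\qquad \|f\|_I=\sup_{A\subset I}\Big\{\log(1+|A|)\,\min_Af\Big\}.$$

**Proposition 2.1**

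(i) $P(\sup_I fY\le x)\le x/m_I(f)$ for $x>0$.

(ii) $\sup_If\le m_I(f)\le3\|f\|_I$.

(iii) Let $y\ge0$ and $s>0$. Let $U$ be the number of $t\in A$ with $Y_t>y$, and let $\lambda_A$ be the largest tail dependence coefficient between two distinct points of $A$. Then

$$P(y<R_A\le y+s)\le s\min\{1,\ P(U=1)+s+\lambda_A\}.$$

**Proof.** (i) Put $Q=\sup_IfY$. Max-stability with $k$ equal weights shows that $Q$ is stochastically smaller than $k$ times the minimum of $k$ independent copies of $Q$. Hence $P(Q>kx)\le P(Q>x)^k$, and

$$EQ\le x\sum_{k\ge0}P(Q>x)^k=\frac{x}{P(Q\le x)}.$$

(ii) The first inequality holds because $EY_t=1$. If $\|f\|_I=1$, the $k$-th largest value of $f$ on $I$ is at most $1/\log(1+k)$. So $P(Q>x)\le\sum_{k\ge2}k^{-x}$, and $EQ\le2+\sum_{k\ge2}(k^2\log k)^{-1}\le3$.

(iii) Use max-stability with weights $y/(y+s)$ and $s/(y+s)$. The set $\{t:Y_t>y+s\}$ then has the law of $\{t:Y'_t>y,\ Y''_t>s\}$, for independent copies $Y'$ and $Y''$ of $Y$. So the left side is the probability that $\{t\in A:Y'_t>y\}$ is non-empty and that $Y''_t\le s$ at all its points.

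Condition on $Y'$. For one point the latter event has probability at most $s$. For two points with tail dependence coefficient $\lambda$ it has probability $1-2e^{-s}+e^{-(2-\lambda)s}\le s^2+\lambda s$. □

We use the following inequality of Dombry and Eyi-Minko ([6], 2012, Theorem 2.1):

$$\beta(I_1,I_2)\le2\int P\big(\phi(s)\ge X_s\text{ and }\phi(t)\ge X_t\text{ for some }s\in I_1,\ t\in I_2\big)\,\nu(d\phi).\tag{4}$$

Call $X$ *singular* if for all $s,t$ there is a Lebesgue null set $\mathcal N_{st}$ that contains $f(s)/f(t)$ for $\mu$-almost every $f$ with $f(s)f(t)>0$. Every max-linear process is singular. For singular processes, (4) is sharp up to a constant that does not depend on the blocks.

**Proposition 2.2** Let $K=\int m_{I_1}(f)\wedge m_{I_2}(f)\,d\mu$, so that $K\ge\epsilon_{(I_1,I_2)}$. Then $\beta(I_1,I_2)\le2K$. If $X$ is singular, then also $\beta(I_1,I_2)\ge(1\wedge K)/22$.

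**Proof.** By (3) and Fubini's theorem, the integral in (4) is at most

$$\int E\Big[\sup_{I_1}fY\wedge\sup_{I_2}fY\Big]d\mu\le K .$$

For the lower bound, (3) gives $\nu(m_{I_1}\wedge m_{I_2}>4)=K/4$. Choose a subset $G$ of this set with $\nu(G)=\delta=1\wedge(K/4)$. By Proposition 2.1(i), each fixed $\phi\in G$ has probability at least $1/2$ of exceeding $X$ somewhere in $I_1$ and somewhere in $I_2$. The same is then true with $X$ replaced by the maximum of the Poisson points outside $G$.

Independently of those points, $G$ contains exactly one point with probability $\delta e^{-\delta}$. So, with probability at least $\delta e^{-\delta}/2\ge(1\wedge K)/22$, a single point attains $X$ in both blocks. In that case $X_s/X_t\in\mathcal N_{st}$ for some $s\in I_1$ and $t\in I_2$. This event has probability zero under the product law, because a ratio of independent Fréchet variables has a density. □

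## 3 Extremal dependence between past and future

Now let $T=\mathbb Z$ and let $X$ be stationary. All intervals are intervals of integers.

Write $\epsilon(n)$, $\alpha(n)$ and $\beta(n)$ for the coefficients of the blocks $(-\infty,0]$ and $[n,\infty)$, $n\ge1$. Put $\lambda(h)=\int f(0)\wedge f(h)\,d\mu$ for $h\in\mathbb Z$. The sequence is *strongly mixing* if $\alpha(n)\to0$ and *absolutely regular* if $\beta(n)\to0$. Constants $c>0$, and those implied by $\asymp$, may depend on the law of $X$.

**Theorem 3.1** We have

$$\beta(n)\le9\sum_{k\ge0}\epsilon(n-1+2^k).$$

In particular, $X$ is absolutely regular if $\sum\epsilon(n)/n<\infty$.

**Proof.** Put $p_k=\sup\{f(t):t\le1-2^k\}$ and $q_k=\sup\{f(t):t\ge n-1+2^k\}$. A set $A\subset(-\infty,0]$ with $2^k\le|A|<2^{k+1}$ contains a point $t\le1-2^k$. Hence $\|f\|_{(-\infty,0]}\le(\log 2)\sup_k(k+1)p_k$, and similarly for the future. For $k\ge l$,

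$$(k+1)p_k\wedge(l+1)q_l\le(k+1)(p_k\wedge q_0)\le\sum_{i\le k}p_i\wedge q_0 .$$

With the symmetric bound for $l\ge k$, this gives

$$\|f\|_{(-\infty,0]}\wedge\|f\|_{[n,\infty)}\le(\log2)\sum_{i\ge0}(p_i\wedge q_0+p_0\wedge q_i).$$

By stationarity, both terms with index $i$ have $\mu$-integral $\epsilon(n-1+2^i)$. Propositions 2.1(ii) and 2.2 give the inequality, since $12\log2<9$.

The sequence $\epsilon(n)$ is non-increasing, so the series condition means $\sum_k\epsilon(2^k)<\infty$. The last claim follows by dominated convergence. □

For the necessary condition we need to know what strong mixing implies about the low values of $X$, that is, the high values of $Y$. In part (ii) below we find, at every scale, a test set that often holds exactly one very low value. We then show that the frequencies of low values are almost deterministic at all scales *simultaneously*. The comparison of successive medians in the proof resembles the tightness argument of Dekking and Host ([4], 1991). The choice of the lengths $L_j$ is the familiar energy increment argument.

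**Proposition 3.2** Suppose that $X$ is strongly mixing. Fix a power of two $n_0$ with $\alpha(n_0)\le1/600$, and put $N_j=n_0^2\,32^{2^j}$.

(i) $ER_A\ge c\log(1+|A|)$ for all finite non-empty $A\subset\mathbb Z$.

(ii) There is $j_0$ with $\sum_{j\ge j_0}2^{-j/4}\le1/100$ for which the following holds. For $j\ge j_0$ there are finite sets $B_j$, levels $y_j\ge2^j/5$, integers $L_j$ with $[1,L_j]+B_j\subset[1,N_j]$, and constants $b_j$, such that

$$P(\text{exactly one }t\in B_j\text{ has }Y_t>y_j)\ge1/25,\tag{5}$$

and such that the frequencies $G_j=L_j^{-1}\sum_{t=1}^{L_j}\mathbf 1\{R_{t+B_j}>y_j\}$ satisfy

$$P(\Omega_0)\ge0.99,\qquad\text{where }\ \Omega_0=\{|G_j-b_j|\le2^{-j/4}\text{ for all }j\ge j_0\}.\tag{6}$$

(iii) $P\big(R_{[1,N]}>c\log(1+N)\text{ for all }N\ge1\big)\ge1/2$.

**Proof.** (i) Let $K_0=1$ and $K_{k+1}=2K_k+n_0$. We claim that $P(R_A\le k/10)\le1/2$ whenever $|A|\ge K_k$. This is clear for $k=0$.

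A set with at least $K_{k+1}$ points contains two sets of $K_k$ points, one lying at least $n_0$ to the right of the other. By Proposition 2.1(iii) and the induction hypothesis,

$$P\big(R_A\le(k+1)/10\big)\le\tfrac14+\alpha(n_0)+\tfrac1{10}\le\tfrac12 .$$

So $ER_A\ge k/20$ when $|A|\ge K_k$. Since $K_k<2^k(n_0+1)$ and $ER_A\ge1$, (i) follows.

(ii) *Choice of the test sets.* We have

$$\alpha(h)\ge P(Y_0>\tfrac12,Y_h>\tfrac12)-e^{-1}=e^{-1}(e^{\lambda(h)/2}-1)\ge\lambda(h)/6 .$$

So $\lambda(h)\le1/100$ for $h\ge n_0$.

Let $T_k=\{n_0,2n_0,\dots,2^kn_0\}$ and let $x_k$ be a median of the continuous variable $R_{T_k}$. The set $T_{k+1}$ consists of two translates of $T_k$ at distance $n_0$. Hence $P(R_{T_{k+1}}\le x_k)\le1/4+\alpha(n_0)$, and

$$P(x_k<R_{T_{k+1}}\le x_{k+1})\ge1/5 .\tag{7}$$

By Proposition 2.1(iii), $x_{k+1}-x_k\ge1/5$, so $x_k\ge k/5$. The union bound gives $x_k\le(k+1)\log2$. Therefore, for every $j\ge0$, some $k\in[2^j,2^{j+1})$ has $x_{k+1}-x_k\le3$. Take $B_j=T_{k+1}$ for this $k$.

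Divide $(x_k,x_{k+1}]$ into pieces of equal length $s\le1/100$. By (7), one piece $(y_j,y_j+s]$ contains $R_{B_j}$ with probability at least $s/15$. Proposition 2.1(iii) now bounds the probability in (5) from below by $1/15-2/100>1/25$. Also $y_j\ge2^j/5$ and $B_j\subset[1,M_j]$, where $M_j=n_02^{2^{j+1}}$.

*Choice of the lengths.* Put $\xi(t)=\mathbf 1\{R_{t+B_j}>y_j\}$ and

$$w(L)=E\Big(L^{-1}\sum_{t=1}^L\xi(t)\Big)^2\in[0,1].$$

By the parallelogram law, the averages of $\xi$ over two adjacent intervals of length $L$ differ in mean square by $4(w(L)-w(2L))$. These quantities telescope along $L=2^iM_j^2$, $0\le i<2^j$. So one of these lengths, $L_j$, gives a mean square difference at most $4\cdot2^{-j}$. Note that $L_j+M_j\le2L_j\le N_j$.

Let $G'_j$ be the average of $\xi$ over $[1-L_j-2M_j,\,-2M_j]$. Then

$$E|G_j-G'_j|\le2\cdot2^{-j/2}+2M_j/L_j\le4\cdot2^{-j/2}.$$

The variable $G_j$ depends only on sites $t\ge1$, and $G'_j$ only on sites $t\le-M_j$.

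*Simultaneous concentration.* For sequences $g$ and $g'$ put $D(g,g')=\sum_{j\ge j_0}2^{j/4}|g_j-g'_j|$. By the last display, $Ee^{-D(G,G')}\to1$ as $j_0\to\infty$.

For independent standard Cauchy variables $\gamma_j$ and finite sums, $e^{-\sum|z_j|}=Ee^{i\sum\gamma_jz_j}$. Complex variables bounded by one have covariance at most $16\alpha$ in modulus, where $\alpha$ is the mixing coefficient of their $\sigma$-fields (Ibragimov and Linnik [10], 1971, Section 17.2). Apply this for fixed $\gamma$ to $\exp(i\sum\gamma_j2^{j/4}G_j)$ and $\exp(-i\sum\gamma_j2^{j/4}G'_j)$. Average over $\gamma$ and let the number of terms grow. This yields

$$Ee^{-D(G,\widetilde G)}\ge Ee^{-D(G,G')}-16\,\alpha(M_{j_0}),$$

where $\widetilde G$ has the law of $G'$ and is independent of $G$.

By Fubini's theorem, the same lower bound holds for $Ee^{-D(G,b)}$ with some deterministic sequence $b$. The bound tends to one as $j_0\to\infty$. So for large $j_0$ we get $P(D(G,b)\le1)\ge0.99$, which implies (6).

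(iii) By (5) and (6), $1/25\le EG_j\le b_j+2^{-j/4}+1/100$. So on $\Omega_0$ every $G_j$ with $j\ge j_0$ is positive, and therefore $R_{[1,N_j]}>2^j/5$. As $\log(1+N_{j+1})=O(2^j)$, this settles all $N\ge N_{j_0}$. For smaller $N$, intersect with the event $\{Y_1>1/3\}$, which has probability above $2/3$, and decrease $c$. □

**Theorem 3.3** If $X$ is strongly mixing, then $\sum_{n\ge1}\lambda(n)/n<\infty$.

**Proof.** We build one bounded functional of $X$ that reacts to a shock at every scale, and compare its variance with the sizes of these reactions.

*The functional.* In the notation of Proposition 3.2, let

$$\Xi(X)=\exp\Big(-\sum_{j\ge j_0}\big(b_j+2^{-j/4}-G_j\big)_+\Big)\in[0,1],\qquad\psi(\phi)=E\big[\Xi(X)-\Xi(X\vee\phi)\big].$$

Each $G_j$ is a non-increasing function of $X$. Hence so is $\Xi$, and $\Xi(X)-\Xi(X\vee\phi)\ge0$.

The variance of a square integrable Poisson functional is at least the squared $L^2(\nu)$ norm of its expected increment when one point is added. This is the first term of the Fock space expansion (Last and Penrose [13], 2017, Chapter 18). Thus

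$$\int\psi^2\,d\nu\le\operatorname{Var}\Xi\le1.\tag{8}$$

Let $D_j\in[0,1]$ be the decrease in $G_j$ when $X$ is replaced by $X\vee\phi$. On $\Omega_0$, each bracket in the definition of $\Xi$ lies in $[0,2\cdot2^{-j/4}]$, so $\Xi\ge1/2$. It follows that, on $\Omega_0$ and for every $j\ge j_0$,

$$\Xi(X)-\Xi(X\vee\phi)\ge\tfrac12(1-e^{-D_j})\ge D_j/4 .$$

Put $u_j=5\cdot2^{-j}\ge1/y_j$. Suppose that $s$ is the only point of $t+B_j$ with $Y_s>y_j$, and that $\phi(s)>u_j$. Then adding $\phi$ turns the $t$-th indicator in $G_j$ from one to zero. Therefore

$$\psi(\phi)\ge\frac14\sum_{s=1}^{N_j}\pi_j(s)\,\mathbf 1\{\phi(s)>u_j\}\qquad\text{for every }j\ge j_0,\tag{9}$$

where

$$\pi_j(s)=L_j^{-1}\sum_{t=1}^{L_j}P\big(\Omega_0\cap\{s\text{ is the only point of }t+B_j\text{ with }Y_s>y_j\}\big).$$

By (5) and (6), $\sum_s\pi_j(s)\ge0.03$.

*Averages of $\lambda$.* By (3), $\nu(\phi(s)>u,\ \phi(t)>u)=\lambda(t-s)/u$. Put

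$$v(N)=N^{-2}\sum_{s,t=1}^N\lambda(t-s)=\int\Big(N^{-1}\sum_{s=1}^N\mathbf 1\{\phi(s)>1\}\Big)^2d\nu .$$

The triangle inequality in $L^2(\nu)$ gives $v(2N)\le v(N)$. Since $\lambda\ge0$, we also have

$$v(N)\le N^{-1}\sum_{|h|\le N}\lambda(h)\le4v(2N).\tag{10}$$

*Summing over the scales.* Fix $j_1\ge j_0$ and let the indices $i,j$ run over $[j_0,j_1]$. Define

$$e_j(t)=\mathbf 1\{u_j<\phi(t)\le2u_j\},\qquad g_j=N_j^{-1}\sum_{|t|\le2N_j}e_j(t),\qquad g=\sum_jg_j,\qquad\Sigma=\sum_j\frac{v(N_j)}{u_j}.$$

The bivariate margins of $\nu$ are shift invariant. Hence

$$\nu\big(\phi(0)>u_j,\,e_j(h)=1\big)+\nu\big(\phi(0)>u_j,\,e_j(-h)=1\big)\ge\nu\big(u_j<\phi(0)\wedge\phi(h)\le2u_j\big)=\frac{\lambda(h)}{2u_j}.$$

For $s\in[1,N_j]$, the range $|t|\le2N_j$ contains all $t=s+h$ with $|h|\le N_j$. So (9) and (10) give

$$\int\psi g_j\,d\nu\ge\frac{0.03}{4}\cdot\frac1{N_j}\sum_{|h|\le N_j}\frac{\lambda(h)}{4u_j}\ge\frac{v(N_j)}{600\,u_j}.\tag{11}$$

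In the other direction, for $i\le j$,

$$\int g_ig_j\,d\nu\le\frac5{N_j}\sum_{|h|\le4N_j}\int e_i(0)\,e_j(h)\,d\nu .$$

The intervals $(u_i,2u_i]$ are disjoint, so $\sum_{i\le j}e_i(0)\le\mathbf 1\{\phi(0)>u_j\}$. Using (10) again,

$$\int g^2d\nu\le2\sum_j\frac5{N_ju_j}\sum_{|h|\le4N_j}\lambda(h)\le160\sum_j\frac{v(8N_j)}{u_j}\le160\,\Sigma.\tag{12}$$

Now (8), (11), (12) and the Cauchy–Schwarz inequality give $\Sigma/600\le\sqrt{160\,\Sigma}$. Thus $\Sigma$ is bounded uniformly in $j_1$, that is, $\sum_j2^jv(N_j)<\infty$.

The sequence $v(2^k)$ is non-increasing and $\log_2N_j=5\cdot2^j+2\log_2n_0$. Hence $\sum_kv(2^k)<\infty$. Finally, (10) gives $\sum_{2^{k-1}<n\le2^k}\lambda(n)/n\le8v(2^{k+1})$. □

Theorems 3.1 and 3.3 prove (2).

**Remark 3.1** Consider a Brown–Resnick sequence whose Gaussian increments have variance $\gamma(n)\to\infty$ (Kabluchko *et al.* [12], 2009). Then $\lambda(n)$ is of order $\gamma(n)^{-1/2}e^{-\gamma(n)/8}$. If $\gamma(n)\le8\log\log n$ for large $n$, the sequence is mixing in the ergodic sense but is not strongly mixing.

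## 4 Application to moving maxima

A *mixed moving maxima* sequence (Smith [15], 1990) has a spectral measure of the form

$$\int h\,d\mu=\int\sum_{s\in\mathbb Z}h\big(a(s+\cdot)\big)\,\mu_0(da),$$

where $\mu_0$ is a measure on shapes $a:\mathbb Z\to[0,\infty)$ with $\int\sum_ta(t)\,d\mu_0=1$. A shape is *unimodal* if all its level sets $\{a>u\}$ are intervals. We write $a_1^*\ge a_2^*\ge\cdots$ for its values in decreasing order.

**Theorem 4.1** Suppose that $\mu_0$-almost every shape is unimodal. Then $\epsilon(n)=\lambda(n)$, and the following are equivalent:

(a) $X$ is strongly mixing;

(b) $X$ is absolutely regular;

(c) $\sum\lambda(n)/n<\infty$;

(d) $\int\sum_ka_k^*\log k\,d\mu_0<\infty$.

When they hold,

$$\alpha(n)\asymp\beta(n)\asymp\sum_{k\ge0}\lambda(n-1+2^k).\tag{13}$$

**Proof.** An interval that meets $(-\infty,0]$ and $[n,\infty)$ contains $0$ and $n$. Hence $\epsilon(n)=\lambda(n)$. Integrating over level sets,

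$$\lambda(n)=\int\!\!\int_0^\infty\big(|\{a>u\}|-n\big)_+\,du\,d\mu_0=\int\sum_{k>n}a_k^*\,d\mu_0 .$$

So (c) is equivalent to (d), and (2) gives the other equivalences. The upper bound in (13) is Theorem 3.1.

For the lower bound, take $c$ such that Proposition 3.2(iii) holds for $X$ and for its time reversal. Consider the events

$$A=\{R_{[1-N,\,0]}>c\log(1+N)\text{ for all }N\ge1\},\qquad B=\{R_{[n,\,n-1+N]}>c\log(1+N)\text{ for all }N\ge1\}.$$

Both are decreasing in $X$ and have probability at least $1/2$. Put

$$h(f)=\sup_{N\ge1}\Big\{\log(1+N)\min_{1-N\le t\le n-1+N}f(t)\Big\},\qquad G=\{h>1/c\}.$$

A single Poisson point in $G$ rules out both $A$ and $B$. In particular $\nu(G)<\infty$.

Let $A'$ and $B'$ be the same events for the maximum of the points outside $G$. Then $P(A)=e^{-\nu(G)}P(A')$, and likewise for $B$ and for $A\cap B$. Decreasing events of a Poisson process are positively correlated (the Harris inequality; [13], Chapter 20). Hence $P(A\cap B)\ge e^{\nu(G)}P(A)P(B)$, and by (3),

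$$\alpha(n)\ge\frac{\nu(G)}4=\frac c4\int h\,d\mu .$$

Fix a unimodal shape $a$ and $m\ge1$, and put $N=\lceil m/4\rceil$. There is an interval of $n+m$ points on which $a\ge a^*_{n+m}$. It contains $m-2N+2\ge\lceil m/2\rceil$ translates of $[1-N,n-1+N]$. So the $\lceil m/2\rceil$-th largest of the numbers $h(a(s+\cdot))$, $s\in\mathbb Z$, is at least

$$a^*_{n+m}\log(1+N)\ge\tfrac15\,a^*_{n+m}(1+\log_2m).$$

Summing over $m$ uses each rank twice. Therefore

$$\int h\,d\mu\ge\frac1{10}\int\sum_{m\ge1}a^*_{n+m}\big(1+\lfloor\log_2m\rfloor\big)\,d\mu_0=\frac1{10}\sum_{k\ge0}\lambda(n-1+2^k).\qquad\square$$

Below, the letter $Z$ with any indices denotes independent unit Fréchet variables.

**Example 4.1** Let $X_t=\bigvee_{k\ge1}a(k)Z_{t-k}$, where $a$ is non-increasing with sum one.

- If $a(k)\propto k^{-\gamma}$ with $\gamma>1$, then $\alpha(n)\asymp\beta(n)\asymp n^{1-\gamma}\log n$ for $n\ge 2$. The condition $\sum n\lambda(n)<\infty$ covers only $\gamma>3$.
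- If $a(k)\propto k^{-1}(\log(k+1))^{-\gamma}$ with $\gamma>1$, then $\epsilon(n)\to0$, but $X$ is strongly mixing only when $\gamma>2$.

More generally, let $e(n)\downarrow0$ with $e(1)\le1$. Put $d_j=e(2^j)-e(2^{j+1})$ for $j\ge0$, and

$$a(k)=(1-e(1))\mathbf 1\{k=1\}+\sum_{j:\,2^j\ge k}d_j2^{-j}.$$

Then $\epsilon(n)=\lambda(n)=\sum_jd_j(1-n2^{-j})_+$ lies between $e(4n)/2$ and $e(n)$. So this sequence is strongly mixing exactly when $\sum e(n)/n<\infty$. No weaker decay condition on $\epsilon(n)$ is sufficient in (2), and no stronger one on $\lambda(n)$ is necessary.

We now drop unimodality and turn to the multivariate maxima of moving maxima of Smith and Weissman ([16], 1996):

$$X_{t,i}=\bigvee_{l\ge0}\bigvee_{k\in\mathbb Z}a_{lki}Z_{l,t-k},\qquad i=1,\dots,d,\qquad a_{lki}\ge0,\qquad\sum_{l,k}a_{lki}=1.\tag{14}$$

Here the past and the future include all $d$ components. Put $a_l(k)=\max_ia_{lki}$ and

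$$\kappa(n)=\sum_{l\ge0}\sum_{s\in\mathbb Z}\|a_l\|_{(-\infty,s]}\wedge\|a_l\|_{[s+n,\infty)} .$$

**Theorem 4.2** The process (14) is absolutely regular if and only if $\kappa(1)<\infty$. In that case $\beta(n)\asymp\kappa(n)$.

**Proof.** We apply Proposition 2.2 on $T=\mathbb Z\times\{1,\dots,d\}$. The spectral measure is the counting measure on the functions $f(t,i)=a_{l,s+t,i}$, indexed by $(l,s)$. So $X$ is singular. Write $\bar f(t)=\max_if(t,i)$ and, for $I\subset\mathbb Z$, $I'=I\times\{1,\dots,d\}$.

Proposition 2.1(ii), applied to each component, gives $m_{I'}(f)\le3d\|\bar f\|_I$. Hence $\beta(n)\le6d\kappa(n)$. Moreover $\|a_l\|_{[s+n,\infty)}\le\sum_{k\ge s+n}a_l(k)\to0$. So $\kappa(1)<\infty$ implies $\kappa(n)\to0$, by dominated convergence.

Conversely, suppose that $\beta(n)\to0$. Then each component is strongly mixing. If $\bar f\ge y$ on a finite set $A$, then some $f(\cdot,i)$ is at least $y$ on at least $|A|/d$ points of $A$. Proposition 3.2(i) therefore gives $m_{I'}(f)\ge c\|\bar f\|_I$. By Proposition 2.2,

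$$\beta(n)\ge\frac{1\wedge c\kappa(n)}{22}.$$

In particular $\kappa(n)<\infty$ for some $n$.

A subset of $[s+1,\infty)$ with more than $2n$ points has at least half of them in $[s+n,\infty)$. Treating smaller sets directly, we obtain

$$\|a_l\|_{[s+1,\infty)}\le2\|a_l\|_{[s+n,\infty)}+2n\sum_{t=1}^{n-1}a_l(s+t).$$

Hence $\kappa(1)\le2\kappa(n)+2n^2d<\infty$. Since $\kappa(n)\le\kappa(1)$ for all $n$, the two bounds on $\beta(n)$ give $\beta(n)\asymp\kappa(n)$. □

The next three examples show, in order, that the three implications in (2) cannot be reversed.

**Example 4.2** (*Extremal coefficients do not determine absolute regularity.*) We use a model of Reich and Shaby ([14], 2012). Let $A_s$ be independent positive variables with $Ee^{-xA_s}=e^{-\sqrt x}$, independent of the $Z_t$. Put

$$X_t=c_0\sqrt{Z_tS_t},\qquad S_t=\sum_{s\le t}(t-s+1)^{-3}A_s,\qquad c_0^{-1}=\sum_{k\ge1}k^{-3/2}.$$

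Conditioning on the $A_s$ gives

$$-\log P(X_t\le x_t\text{ for all }t)=c_0\sum_s\Big(\sum_{t\ge s}(t-s+1)^{-3}x_t^{-2}\Big)^{1/2}.$$

So $X$ is stationary and max-stable with unit Fréchet margins. By (1) and monotone convergence,

$$\epsilon(n)=c_0\sum_{s\le0}\big(\sqrt{p_s}+\sqrt{q_s}-\sqrt{p_s+q_s}\big),$$

where $p_s=\sum_{k=1}^{1-s}k^{-3}\ge1$ and $q_s=\sum_{k>n-s}k^{-3}\ge\frac12(n-s+1)^{-2}$. Each bracket is at least $(2-\sqrt2)\sqrt{p_s\wedge q_s}$. Hence $\epsilon(n)=\infty$ for every $n$.

Nevertheless $X$ is absolutely regular. For $t\ge1$ write $S_t=S'_t+\Delta_t$, where $\Delta_t$ collects the terms with $s\le0$. Then $S'_t\ge A_t$ and $\Delta_t\le t^{-3/4}W$, where $W=\sum_{s\le0}(1-s)^{-9/4}A_s$ is almost surely finite.

Given all the $A_s$, the variables $(c_0/X_t)^2$ are independent exponentials with rates $S_t$. The Kullback–Leibler divergence of the exponential law of rate $S_t'$ from that of rate $S_t$ is at most $(\Delta_t/S'_t)^2/2$. Also $EA_t^{-2}<\infty$.

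Now condition only on $(A_s,Z_s)_{s\le0}$, which determines the past. By convexity and Pinsker's inequality, the conditional law of $(X_t)_{t\ge n}$ is within $CWn^{-1/4}$ of a fixed law in total variation, for an absolute constant $C$. Hence $\beta(n)\le2E(1\wedge CWn^{-1/4})\to0$.

Finally, replace the spectral functions $f$ of $X$ by the indicators $\mathbf 1\{f>u\}$, under the measure $\mu(df)\,du$. This gives the Tawn–Molchanov process with the same extremal coefficients (Strokorb and Schlather [18], 2015). It is stationary and singular, so Proposition 2.2 gives $\beta(n)\ge1/22$ for all $n$. Thus two sequences can share every coefficient $\epsilon_{(I_1,I_2)}$ while only one of them is absolutely regular.

**Example 4.3** (*Strong mixing without absolute regularity.*) For a probability vector $(p_l)_{l\ge1}$ with $\sum lp_l=\infty$, let

$$X_t=\tfrac12Z_{0,t}\vee\bigvee_{l\ge1}\tfrac{p_l}4\,(Z_{l,t}\vee Z_{l,t-l}).$$

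Here $\kappa(1)=\frac{\log2}4\sum lp_l=\infty$, so $X$ is not absolutely regular.

For $t\ge n$, the innovations with time index at most $0$ enter $X_t$ only through $W_t=\bigvee_{l\ge t}p_lZ_{l,t-l}/4$. The $W_t$ are independent Fréchet variables with scale at most $\frac14\sum_{l\ge n}p_l$.

Let $r$ be a positive integer with $r\sum_{l\ge n}p_l\le2$. Split each $Z_{0,t}/2$ into independent Fréchet pieces, so that $(W_t\vee Z_{0,t}/2)_{t\ge n}$ is the maximum of $r$ i.i.d. sequences $V^{(1)},\dots,V^{(r)}$, with $W$ entering only $V^{(1)}$.

For an event $B$ of the future, the variables $P(B\mid V^{(i)})$ are i.i.d. By Bessel's inequality each has variance at most $1/(4r)$ (compare Dembo *et al.* [5], 2001). Given $V^{(1)}$, the event $B$ is independent of the past. So $\alpha(n)\le1/(4\sqrt r)$. As $r$ can be taken arbitrarily large when $n$ grows, $X$ is strongly mixing.

**Example 4.4** (*Summable $\lambda$ without strong mixing.*) In (14) take $d=1$. For $l\ge1$ let the only non-zero coefficients be

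$$a_l(0)=a_l(4^l)=w_l,\qquad a_l(1)=r_lw_l,\qquad a_l(4^l+1)=r'_lw_l,$$

where $w_l\propto2^{-l}$ and the numbers $r_l,r'_l\in(1,2)$ are all distinct. Every shape has four points, so $\sum\lambda(n)<\infty$.

Put $C_l=[-4^l/2,-1]$ and $u_l=w_l4^l/2$, which tends to infinity. The event $E_l=\{\max_{s\in C_l}w_lZ_{l,s}>u_l\}$ has probability $1-e^{-1}$. Compare it with the events

$$\{X_s>u_l\text{ and }X_{s+1}=r_lX_s\text{ for some }s\in C_l\},\qquad\{X_t>u_l\text{ and }X_{t+1}=r'_lX_t\text{ for some }t\in C_l+4^l\}.$$

Almost surely each of these implies $E_l$, because the ratio identifies the innovation that produced it. Conversely, $E_l$ implies both unless an innovation with $s\in C_l$ and $w_lZ_{l,s}>u_l$ is overtaken at one of its four sites. That has probability at most $4/u_l$.

The first event belongs to the past and the second to the future beyond $4^l/2$. Letting $l\to\infty$ gives $\alpha(n)\ge e^{-1}(1-e^{-1})$ for all $n$.

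## 5 Conclusion

The extremal coefficient of dependence between past and future controls absolute regularity once $\sum\epsilon(n)/n$ converges, and its mere convergence to zero is not enough. Conversely, strong mixing forces the same series to converge for the ordinary tail dependence coefficient. For unimodal shapes these two facts settle the question, with exact rates. For multivariate maxima of moving maxima, absolute regularity is settled by the series $\kappa(1)$.

We have not characterized either property for all max-stable sequences. Example 4.2 shows that a general criterion for absolute regularity must use more than extremal coefficients. A criterion for strong mixing of the processes (14) with arbitrary shapes remains open.
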